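\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\w{\omega}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the core theorem for housing markets with fractional endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Zhang (2025) prove three statements about housing markets with fractional endowments and strict ordinal preferences, in which assignments are compared by stochastic dominance. The strong core can be empty, some weak core allocation always treats equals equally, and the weak core can be incompatible with equal-endowment no envy. We give a simpler proof of all three. For existence, we apply Brouwer's theorem once, to an explicit map that adds up blocking trades. The argument uses no prices, no equilibrium existence theorem, and no limit of perturbed economies. The two negative statements follow from a single example.
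\end{abstract}

\section{Introduction}\label{section:intro}

This paper revisits the core of the housing market of \citet{ShapleyScarf1974} when ownership is fractional. Each agent brings shares of several objects to the market, ranks the objects strictly, and compares bundles of shares by first-order stochastic dominance. \citet{YuZhang2025} define a strong core and a weak core for this market. Both require every agent's assignment to dominate her endowment. They differ in whether one member or every member of a blocking coalition has to gain strictly.

Yu and Zhang show that the strong core can be empty, that the weak core always has an element satisfying equal treatment of equals (ETE), and that ETE cannot be strengthened to equal-endowment no envy (EENE). Existence is the hard part. They relax individual rationality by $\varepsilon$ and invoke a theorem of \citet{MasColell1992}, which has six hypotheses and itself rests on a fixed point argument, to obtain a Walrasian equilibrium with slack. They then average the equilibrium over equal agents, let $\varepsilon$ tend to zero, and use the equilibrium prices to show that the limit is not blocked. \citet{Basteck2018} had used Walrasian equilibria in the case of equal division. More recently, \citet{BLXZ2026} obtain stronger core properties for agents with cardinal utilities, also through a limit of equilibria, with individual rationality measured in expected utility.

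Our proof stays inside the set of allocations, and its only outside ingredient is Brouwer's theorem. Suppose that every individually rational allocation satisfying ETE is strongly blocked. At each such allocation, take a weighted sum of trades that all of their participants would prefer. Scale the sum so that the busiest agent trades with total weight exactly one. The result is feasible, and the busiest agent is better off in it. This gives a continuous self-map without a fixed point, which is impossible. For the negative statements, we use one five-agent economy with equal division, where Yu and Zhang use two four-agent economies.

The ingredients have precedents. The scaled weights, completed by singleton coalitions, form a balanced family in the sense of \citet{Scarf1967}. His theorem, applied to individually rational assignments, gives a nonempty weak core, though its conclusion does not include ETE. Fixed point proofs of core existence include \citet{Border1984}, \citet{Florenzano1989}, \citet{ShapleyVohra1991}, and \citet{Zhou1994}; see \citet{AP2008} for the fuzzy core. Florenzano's approach is the closest to ours. As we recall it, it also balances coalitions through the largest weight on an agent, and we do not claim this device as new. Patching finitely many local improvements into a continuous map goes back at least to \citet{Browder1968}. Weighting deviations by their gains, and obtaining a symmetric solution by restricting the map to symmetric points, are ideas of \citet{Nash1951}. Our example borrows from Yu and Zhang the division of objects into commonly ranked pairs, and the two conflicts that it displays under equal division were found by \citet{Basteck2018}. Our contribution is to combine these ideas into a short and complete proof. The proof is not constructive, so it leaves open Yu and Zhang's question of an ordinal algorithm for finding a weak core allocation that satisfies ETE.

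\section{Housing markets with fractional endowments}\label{section:model}

Let $I=\{1,\ldots,n\}$ be the set of agents and $O=\{o_1,\ldots,o_n\}$ the set of objects. An \textbf{assignment} is a probability vector on $O$. An \textbf{allocation} is a doubly stochastic matrix $p=(p_{i,o})_{i\in I,o\in O}$, whose row $p_i$ is the assignment of agent $i$. An \textbf{economy} specifies an allocation $\w$, called the endowment, and a strict ranking $\succ_i$ of $O$ for each agent $i$.

For an assignment $x$, let $F_{i,o}(x)$ be the total amount in $x$ of $o$ and of the objects that $i$ ranks above $o$. We say that $x$ \textbf{weakly dominates} $y$ for $i$, written $x\succsim^{sd}_i y$, if $F_{i,o}(x)\ge F_{i,o}(y)$ for every $o$. It \textbf{strictly dominates} $y$, written $x\succ^{sd}_i y$, if in addition one of these inequalities is strict, or equivalently, if in addition $x\ne y$.

An allocation $p$ is \textbf{individually rational} (IR) when $p_i\succsim^{sd}_i\w_i$ for every $i$. Call $i$ and $j$ \textbf{equals} if they have the same endowment and the same ranking. \textbf{Equal treatment of equals} (ETE) asks that $p_i=p_j$ whenever $i$ and $j$ are equals. \textbf{Equal-endowment no envy} (EENE) asks that $p_i\succsim^{sd}_i p_j$ whenever $\w_i=\w_j$.

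\section{Main result}\label{section:core}

The following definitions and theorem are due to \citet{YuZhang2025}.

\begin{definition}
Let $p$ and $q$ be allocations, and let $S$ be a set of at least two agents with $\sum_{i\in S}q_i=\sum_{i\in S}\w_i$ and $q_i\succsim^{sd}_i p_i$ for every $i\in S$. Then $S$ \textbf{weakly blocks} $p$ via $q$ if the dominance is strict for some member of $S$, and \textbf{strongly blocks} $p$ via $q$ if it is strict for every member.
\end{definition}

\begin{definition}
An IR allocation is in the \textbf{strong core} if no coalition weakly blocks it, and in the \textbf{weak core} if no coalition strongly blocks it.
\end{definition}

A blocking coalition uses exactly its own resources. So we can always take $q_i=\w_i$ for the agents outside it, and we do so throughout.

\begin{theorem}\label{thm}
For the economies defined in Section~\ref{section:model}:
\begin{enumerate}
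\item Some economy has an empty strong core.
\item Every economy has a weak core allocation that satisfies ETE.
\item In some economy, no weak core allocation satisfies EENE.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm}}\label{section:proof}

\subsection{Proof of the first and third statements}

Let five agents each own $1/5$ of each of five objects, and let their rankings be as follows.
\[
\begin{array}{ccc}
\succ_1,\ \succ_2 & \quad\succ_3\quad & \succ_4,\ \succ_5\\ \hline
o_1 & o_2 & o_1\\
o_2 & o_1 & o_2\\
o_4 & o_3 & o_3\\
o_3 & o_4 & o_4\\
o_5 & o_5 & o_5
\end{array}
\]
Let $p$ be an IR allocation. Each agent gets at least $2/5$ from $\{o_1,o_2\}$ and at least $4/5$ from $\{o_1,\ldots,o_4\}$, and these bounds exhaust the supply. So each agent gets exactly $2/5$ from the pair $\{o_1,o_2\}$, exactly $2/5$ from the pair $\{o_3,o_4\}$, and $1/5$ of $o_5$. Among assignments of this form, weak dominance means having at least as much of the preferred object in each pair. Hence the assignments
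\[
a=\tfrac15(2,0,0,2,1)\qquad\text{and}\qquad b=\tfrac15(0,2,2,0,1)
\]
satisfy $a\succsim^{sd}_1p_1$, $a\succsim^{sd}_2p_2$, and $b\succsim^{sd}_3p_3$. Also, $a+b=\w_1+\w_3=\w_2+\w_3$, so each of the coalitions $\{1,3\}$ and $\{2,3\}$ can obtain $(a,b)$ on its own.

\medskip
\textbf{The strong core is empty.}
By IR, agents $4$ and $5$ each get at least $1/5$ of $o_1$. So agents $1$ and $2$ cannot both get $2/5$ of it, and $p_i\ne a$ for some $i\in\{1,2\}$. Then $\{i,3\}$ weakly blocks $p$.

\medskip
\textbf{No weak core allocation satisfies EENE.}
Suppose that $p$ satisfies EENE. Agents $1,2,4,5$ prefer $o_1$ to $o_2$, so they get equal amounts of $o_1$, and $p_{1,o_1}\le 1/4<2/5$. Agents $3,4,5$ prefer $o_3$ to $o_4$, so they get equal amounts of $o_3$, and $p_{3,o_3}\le 1/3<2/5$. Thus $p_1\ne a$ and $p_3\ne b$, and $\{1,3\}$ strongly blocks $p$. \qed

\subsection{Proof of the second statement}

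We use Brouwer's theorem: \emph{a continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.}

Let $K$ be the set of IR allocations that satisfy ETE. It is compact and convex, and it contains $\w$. Suppose that every element of $K$ is strongly blocked.

\medskip
\textbf{The map.}
Let $u_i(x)=\sum_{o\in O}F_{i,o}(x)$. This function is linear, it is the same for equals, and $x\succ^{sd}_i y$ implies $u_i(x)>u_i(y)$. Call an IR allocation $q\ne\w$ a \emph{trade}, and give it the continuous weight
\[
\lambda_q(p)=\max\Big\{0,\ \min_{i:\,q_i\ne\w_i}\big(u_i(q_i)-u_i(p_i)\big)\Big\},\qquad p\in K.
\]
If $S$ strongly blocks $p\in K$ via $q$, then $q_i\succ^{sd}_i p_i\succsim^{sd}_i\w_i$ for $i\in S$, and $q_i=\w_i$ otherwise. So $q$ is a trade and $\lambda_q(p)>0$. The relatively open sets $\{p\in K:\lambda_q(p)>0\}$ therefore cover $K$, and by compactness those indexed by some finite set $Q$ of trades already do. Permuting the rows of equals turns a trade into a trade, so we may enlarge $Q$ to a finite set of trades that is closed under such permutations.

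Let $Q_i=\{q\in Q:q_i\ne\w_i\}$ be the set of trades in which $i$ takes part. For $p\in K$, define
\[
t_i(p)=\sum_{q\in Q_i}\lambda_q(p),\qquad T(p)=\max_{i\in I}t_i(p),\qquad
f(p)=\w+\sum_{q\in Q}\frac{\lambda_q(p)}{T(p)}\,(q-\w).
\]
At every $p\in K$ some trade in $Q$ has positive weight, and some agent takes part in it. So $T(p)>0$, and $f$ is continuous.

\medskip
\textbf{The map sends $K$ into $K$.}
Row $i$ of $f(p)$ is
\begin{equation}\label{eq:row}
f_i(p)=\Big(1-\frac{t_i(p)}{T(p)}\Big)\w_i+\sum_{q\in Q_i}\frac{\lambda_q(p)}{T(p)}\,q_i .
\end{equation}
This is a convex combination of assignments that weakly dominate $\w_i$ for $i$, so it is such an assignment too. The columns of $f(p)$ sum to one, because those of each $q-\w$ sum to zero. Hence $f(p)$ is an IR allocation.

If $i$ and $j$ are equals, then $\w_i=\w_j$, $u_i=u_j$, and $p_i=p_j$. So swapping rows $i$ and $j$ permutes the trades in $Q$ and preserves their weights at $p$. The swap therefore leaves $f(p)$ unchanged, that is, $f_i(p)=f_j(p)$. Hence $f(p)\in K$.

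\medskip
\textbf{The map has no fixed point.}
Given $p\in K$, choose $i$ with $t_i(p)=T(p)$. The coefficient of $\w_i$ in \eqref{eq:row} is then zero, and every $q_i$ with a positive coefficient satisfies $u_i(q_i)>u_i(p_i)$, by the definition of $\lambda_q$. So $u_i(f_i(p))>u_i(p_i)$, and $f(p)\ne p$.

\medskip
This contradicts Brouwer's theorem. Hence some element of $K$ is not strongly blocked. It lies in the weak core and satisfies ETE. \qed

\end{document}
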